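# Tight Dynamic Regret of Optimistic Policy Optimization in Non-stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the dynamic regret bounds of POWER and POWER++ (Fei, Yang, Wang and Xie, 2020) can be improved. Let $K$ be the number of episodes and $P_T$ the path length of the per-episode optimal policies. For POWER, the rate $K^{2/3}P_T^{1/3}$ cannot be improved by any step size or restart period. This is an effect of optimism, since with exact policy evaluation the same update attains $\sqrt{KP_T}$. For POWER++, we prove matching upper and lower bounds of order $K^{4/7}P_T^{3/7}$, which improves its known worst-case rate without any predictability of the rewards. The separation persists when restarts are replaced by fixed share. One evaluation per episode is then stuck at $\sqrt{KP_T}$, the best rate previously known for this problem, while two evaluations attain $\sqrt K+K^{1/4}P_T^{3/4}$. Our hard instances are deterministic MDPs with at most six states, three actions and logarithmic horizon.

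## 1 Introduction

An agent in an unknown and changing environment must both learn the transitions and follow the rewards. Optimistic policy optimization assigns the first task to a critic with exploration bonuses and the second to exponential weights at each state [2, 3]. Fei et al. [1] gave the first dynamic regret analysis of this approach. Their algorithm POWER restarts periodically, and pays an exploration cost of order $\sqrt K$ plus an adaptation cost of order $K^{2/3}P_T^{1/3}$. Their POWER++ evaluates a second policy in each episode. Its bound is better when the value estimates move slowly, and is the same in the worst case.

There is a good reason to suspect that these bounds are loose. The comparator is optimal in *every* episode, and against such a comparator exponential weights can use a constant step size. Indeed, we show that with exact value functions a larger step size turns the rate of POWER into $\sqrt{KP_T}$.

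Our main finding is that the optimistic critic destroys this gain. Overrated actions in an unexplored region make the local policy oscillate. The oscillation lowers the estimated value of the region, so the agent stays away and the bonuses there never shrink. A second evaluation weakens this effect from first to third order in the step size, but does not remove it.

**Our contributions.** The table lists the adaptation cost under the best tuning, up to factors polynomial in $H$, $S$, $A$ and $\log K$.

| Evaluations per episode | Periodic restart | Fixed share |
|---|---|---|
| One | $K^{2/3}P_T^{1/3}$ (POWER, tight) | $K^{1/2}P_T^{1/2}$ (tight) |
| Two | $K^{4/7}P_T^{3/7}$ (POWER++, tight) | $K^{1/4}P_T^{3/4}$ (upper bound) |

- We prove the three lower bounds. Each holds for all step sizes and all restart periods or mixing rates.
- We prove both upper bounds in the second row. The first is for the unmodified POWER++.
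- We give an example in which POWER and POWER++ with a constant step size have linear regret although the optimal policy never changes.

**Related work.** Later work obtained the rate $\sqrt{K(1+P_T)}$ by changing the algorithm. Li, Zhao and Zhou [5] replace restarts by the fixed-share update [8], and [4, 6, 7] optimize over occupancy measures. These papers compete with arbitrary comparator sequences, for which the rate is minimax optimal. Their lower bounds do not apply to the regret of [1], whose comparators are per-episode optima. The same distinction is familiar in online convex optimization [9]. For static regret, the exploration cost has been sharpened in [10, 12, 13]. We know of no earlier lower bound on the adaptation cost of POWER or POWER++.

Our upper bounds use the mirror-prox inequality [14] and a likelihood-ratio comparison of nearby softmax policies, as in [15]. The bonuses of [11, 12] move the stability error of exponential weights from the comparator's trajectory to the learner's, and the second evaluation of POWER++ plays a related role. Our lower bounds use two standard devices, combination locks [16] and alternating losses. The new ingredient is their interaction with the bonuses.

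**Notations.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and logarithms are natural. For a step size $\alpha$ we put $\bar\alpha=\min\{\alpha,1\}$.

## 2 Preliminaries

### 2.1 Episodic MDPs and dynamic regret

The MDP has $S$ states, $A\ge2$ actions, horizon $H$ and unknown fixed kernels $\mathcal P_h$. There are $K$ episodes, and $T=KH$. Before episode $k$, an adversary picks rewards $r_h^k(s,a)\in[0,1]$, possibly using earlier episodes. The agent runs a policy $\pi^k$ and observes its trajectory $(s_h^k,a_h^k)_h$ and all of $r^k$.

Let $V_h^{\pi,k}$ and $Q_h^{\pi,k}$ be the value functions of $\pi$ under $r^k$, and let $V_h^{*,k}$ and $Q_h^{*,k}$ be the optimal ones. Let $\pi^{*,k}$ maximize $V_1^{\pi,k}(s_1)$. Following [1], define
$$
\text{D-Regret}(K)=\sum_{k=1}^K\big[V_1^{*,k}(s_1)-V_1^{\pi^k,k}(s_1)\big],\qquad
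P_T=\sum_{k=2}^K\sum_{h=1}^H\max_s\|\pi_h^{*,k}(\cdot|s)-\pi_h^{*,k-1}(\cdot|s)\|_1 .
$$

### 2.2 Model assumptions

The initial state $s_1$ is fixed, whereas [1] lets it vary. This strengthens our lower bounds and is used in our upper bounds. As in [1], the algorithm may be tuned with a known budget $P\ge P_T$. We take $P\ge1$.

## 3 Algorithms

Let $N_h^k$ count visits at step $h$ before episode $k$, and set
$$
\widehat{\mathcal P}_h^k(s'|s,a)=\frac{N_h^k(s,a,s')}{N_h^k(s,a)+1},\qquad \Gamma_h^k(s,a)=\frac{\beta}{\sqrt{N_h^k(s,a)+1}} .
$$
The critic $\mathrm{Eval}_k(r,\pi)$ of [1], with its prescribed regularizer $\lambda=1$, starts from $V_{H+1}=0$ and computes
$$
Q_h=r_h+\min\{\widehat{\mathcal P}_h^kV_{h+1}+\Gamma_h^k,\ H-h\},\qquad V_h(s)=\langle Q_h(s,\cdot),\pi_h(\cdot|s)\rangle .
$$
Let $U(\pi,Q)$ be the policy proportional to $\pi_h(a|s)e^{\alpha Q_h(s,a)}$. For every episode $k$, define
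$$
Q^k=\mathrm{Eval}_k(r^k,\pi^k),\quad \tilde\pi^k=U(\pi^k,Q^k),\quad
\tilde Q^k=\mathrm{Eval}_{k+1}(r^k,\tilde\pi^k),\quad \hat\pi^k=U(\pi^k,\tilde Q^k).
$$
All algorithms start from the uniform policy $\pi^{\rm u}$. A *period* is a block of $\tau\in[K]$ episodes between restarts.

### 3.1 POWER

POWER sets $\pi^{k+1}=\tilde\pi^k$, except that $\pi^{k+1}=\pi^{\rm u}$ when $\tau$ divides $k$. Restarts do not erase the counts.

### 3.2 POWER++

POWER++ sets $\pi^{k+1}=\hat\pi^k$, except that $\pi^{k+1}=U(\pi^{\rm u},\mathrm{Eval}_{k+1}(r^k,\pi^{\rm u}))$ when $\tau$ divides $k$. Our $\tilde\pi^k$ and $\tilde Q^k$ are the $\pi^{k+1/2}$ and $Q^{k+1/2}$ of [1]. Both evaluations use the *same* reward $r^k$. We therefore analyze the update as an extragradient step, and not as a prediction of $r^{k+1}$.

### 3.3 Fixed-share variants

These variants never restart and have a mixing rate $\gamma\in[0,1]$. POWER-FS sets $\pi^{k+1}=(1-\gamma)\tilde\pi^k+\gamma\pi^{\rm u}$, which is the update of [5] with the critic above. POWER++-FS sets $\pi^{k+1}=(1-\gamma)\hat\pi^k+\gamma\pi^{\rm u}$.

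## 4 Main results

We begin with a benchmark showing that restarts alone do not force the exponent $2/3$.

**Proposition 1** (Exact evaluation). *Run POWER with $Q^k$ replaced by $Q^{\pi^k,k}$, with $\alpha=H^{-2}$ and $\tau=\min\{K,\lceil H\sqrt{K\log A/P}\rceil\}$. Then $\text{D-Regret}(K)\lesssim H^2\sqrt{KP\log A}$.*

Appendix E contains the proof. With the actual critic, the picture changes.

**Theorem 1** (Lower bounds for POWER and POWER++). *Let $K$ exceed a universal constant. There is a deterministic kernel with $S=6$, $A=3$ and $H=\lceil2\log K\rceil+3$ with the following property. For either algorithm and all $\alpha>0$, $\tau\in[K]$, $\beta\in[H,K^{1/15}]$ and $P\in[4,K]$, some adversary with $P_T\le P$ forces, with probability at least $0.9$,*
$$
\text{D-Regret}(K)\gtrsim
\begin{cases}
\min\{K^{2/3}P^{1/3},\ K/\log^2K\}&\text{for POWER},\\
\min\{K^{4/7}P^{3/7},\ K/\log^2K\}&\text{for POWER++}.
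\end{cases}
$$
*Against POWER, the adversary is oblivious.*

Appendix B contains the proof. The range of $\beta$ includes the polylogarithmic value prescribed in [1]. Since $H$, $S$ and $A$ are $O(\log K)$, no guarantee polynomial in these parameters can have smaller exponents.

Put $q=1$ for POWER and $q=3$ for POWER++. The proof plays three costs against each other:

- Slow relearning after restarts costs $K/(\bar\alpha\tau)$.
- Stale weights within periods cost $\tau P$.
- A trap created by optimism costs $\bar\alpha^qK$, even when $P_T=0$.

The first two are elementary. The third is the main construction (Lemma 6), and it gives linear regret at constant step sizes.

For the upper bounds, fix $\delta\in(0,1)$ and take $\beta=C_\beta H\sqrt{S\log(SAT/\delta)}$ with a large universal constant $C_\beta$. Denote the exploration term of [1] by
$$\mathcal X=\sqrt{H^3S^2AT}\,\log(SAT/\delta).$$

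**Theorem 2** (Upper bound for POWER++). *For $\alpha\le H^{-2}$ and $\tau\in[K]$, with probability at least $1-\delta$,*
$$
\text{D-Regret}(K)\lesssim\mathcal X+\frac{HK\log A}{\alpha\tau}+H\tau P_T+\alpha^3H^7K .
$$
*Let $\rho=(P\log A/K)^{1/7}$. If $H\rho^3\le1$, then $\alpha=\rho/H^2$ and $\tau=\lceil HK\rho^3/P\rceil$ give*
$$
\text{D-Regret}(K)\lesssim\mathcal X+H^2K^{4/7}(P\log A)^{3/7}.
$$
*If $H\rho^3>1$, the last bound exceeds $T$ and holds trivially.*

Appendix C contains the proof. The next result shows that the second evaluation also helps without restarts.

**Theorem 3** (Fixed share).

*(a) Let $K$ and $C_0$ exceed universal constants. There is a deterministic kernel with $S=A=3$ and $H=2\lceil2\log K\rceil+2$ with the following property. For all $\alpha>0$, $\gamma\in[0,1]$, $\beta\ge H$ and $P\in[C_0\beta^2\log^2K,\,K]$, some adversary with $P_T\le P$ forces POWER-FS to incur, with probability at least $0.9$,*
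$$\text{D-Regret}(K)\gtrsim\min\{\sqrt{KP},\ K/\log^2K\}.$$

*(b) Let $\ell=\log(2AK)$. In any MDP, POWER++-FS with $\gamma=1/(2K)$ and $\alpha=H^{-2}\min\{1,(P\ell/K)^{1/4}\}$ satisfies, with probability at least $1-\delta$,*
$$\text{D-Regret}(K)\lesssim\mathcal X+H^3K^{1/4}(P\ell)^{3/4}.$$

Appendix D contains the proof.

**Technical highlights.** The optimal policy in our example passes through a *gate* of $O(\log K)$ steps and reaches a *fork*. Two actions at the fork are bad, but they have never been tried, so the critic ignores the costs that follow them. Their visible costs alternate above and below the cost of the optimal action. Exponential weights is always one step behind this alternation, so the estimated cost at the fork exceeds the true optimal cost by order $\bar\alpha$. Slightly suboptimal exits from the gate now look attractive. The agent takes them and never discovers the error.

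POWER++ updates the gate using the value of the *improved* policy, which defeats this trap. We therefore nest two traps. The inner one makes the two evaluations disagree by $g\asymp\bar\alpha$, and the outer one converts the disagreement into an excess cost $\bar\alpha g^2$. Conversely, the mirror-prox inequality bounds the stability error by $\alpha$ times the squared disagreement, and the disagreement is $O(\alpha H^3)$ up to changes in the counts. This is why both bounds contain $\alpha^3$.

**Comparison with existing results.** Theorem 1 shows that the exponents in [1, Theorem 1] are optimal for POWER. Theorem 2 replaces the worst case of [1, Theorem 2], namely $H^2K^{2/3}(P\log A)^{1/3}$, by $H^2K^{4/7}(P\log A)^{3/7}$. It needs no bound on the variation $D_T$ of the value estimates. For the regret of [1], Theorem 3(b) improves the dependence on $K$ and $P_T$ in [5, 6, 7]: the regret remains $\tilde O(\sqrt K)$ for $P_T$ as large as $K^{1/3}$, where those bounds give $K^{2/3}$.

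Our lower bounds concern specific algorithms and are not minimax bounds. We do not claim that Theorem 3(b) or the powers of $H$ are tight. We also leave open whether better exponents are possible with constants exponential in $H$.

# Appendices

## A Proofs of technical lemmas

In the lower bounds, $n=\lceil2\log K\rceil$, $b=12\beta/\sqrt K$, and the actions are $0,1,2$. We specify *costs* $1-r$, and **every cost not specified is zero**. An episode is *free* if all its costs are zero.

### A.1 Perceived costs

For an output $(Q,V)$ of the critic, define the *perceived costs* of actions and states by $C_h=H-h+1-Q_h$ and $W_h=H-h+1-V_h$. Both lie in $[0,H-h+1]$.

**Lemma 1.** *Let $\beta\ge H$. Suppose that $(s,a)$ leads deterministically to $s'$ at step $h$ and has count $N$. Then $C_h(s,a)=1-r_h(s,a)+f(W_{h+1}(s'))$, where $f\ge0$ depends only on $(h,N)$ and satisfies*
$$W-\beta/\sqrt{N+1}\le f(W)\le W\qquad\text{for }0\le W\le H-h.$$
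*If $N=0$, then $f\equiv0$.*

*Proof.* Substituting into the critic gives
$$f(W)=\Big[\frac{NW+H-h}{N+1}-\frac{\beta}{\sqrt{N+1}}\Big]^+ .$$
The first fraction lies in $[W,\,W+H/(N+1)]$, and it is at most $H\le\beta$ when $N=0$. ∎

Thus an action's perceived cost equals its immediate cost if it is untried or if no costs follow it. An action with $N\ge K/144$ has $f(W)\ge W-b$, and we call it *known*.

The *driving* evaluation of an episode is the one whose output enters the next executed policy. It is $Q^k$ for POWER and POWER-FS. For POWER++ it is $\tilde Q^k$, or the evaluation of $\pi^{\rm u}$ at a restart. For the two restarted algorithms, $\pi_h(a|s)\propto e^{-\alpha Z_h(s,a)}$, where the *score* $Z$ sums the driving perceived costs since the restart. Scores matter only up to a common shift at each state.

### A.2 The gate

All our instances start at a state $x$. At steps $1,\dots,n$, which form the *gate*, action $0$ stays at $x$. Actions $1$ and $2$, the *exits*, lead to an absorbing state $z$ without costs. State $x$ at step $n+1$ is the *fork*.

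The gate is *closed* if, at each of its steps, action $0$ is no more likely than either exit. The fork is then reached with probability at most $3^{-n}\le K^{-2}$.

**Lemma 2.** *A closed gate stays closed after an episode of either of the following kinds.*

*(i) All exits cost zero.*

*(ii) Action $0$ is known at every gate step, the driving perceived cost of the fork is at least $\frac12+\varepsilon$ with $2nb\le\varepsilon\le\frac12$, and both exits at step $h$ cost*
$$\theta_h=\tfrac12+\varepsilon-(n+1-h)b .$$

*In case (ii), suppose also that the true optimal cost from the fork is $\frac12$. Then action $0$ is optimal throughout the gate, and the episode has regret at least $\varepsilon/3$.*

*Proof.* The uniform policy has a closed gate, and mixing with it preserves closedness. It therefore suffices to show that action $0$ has perceived cost at least that of the exits. This is immediate in (i).

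In (ii), $W_{n+1}(x)\ge\theta_{n+1}$. If $W_{h+1}(x)\ge\theta_{h+1}$, then $C_h(x,0)\ge\theta_{h+1}-b=\theta_h$, and hence $W_h(x)\ge\theta_h$. Backward induction proves the claim. Finally, $\theta_h\ge\frac12+\frac\varepsilon2$ for every $h$, and the agent exits at step $1$ with probability at least $2/3$. ∎

### A.3 Alternating costs

For $0<d\le1$, let
$$\phi(d)=d\,\frac{1-e^{-\alpha d}}{2+e^{-\alpha d}},\qquad\text{so that}\qquad \frac{\bar\alpha d^2}{6}\le\phi(d)\le\frac d2 .\tag{1}$$
The lower bound uses $1-e^{-y}\ge y/2$ on $[0,1]$. At a given state, call the more likely of actions $1,2$ the *leader* and the other the *trailer*. Square brackets list quantities in the order [action $0$, leader, trailer], and round brackets in the order $(0,1,2)$.

**Lemma 3.** *Suppose that the scores are $[0,0,\frac12]$ and the perceived costs are $[\frac12,1,0]$. The mean perceived cost is $\frac12+\phi(\frac12)$ before the update and $\frac12-\phi(\frac12)$ after it. The new scores have the original form, with leader and trailer exchanged.*

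*Proof.* The weights change from $[1,1,e^{-\alpha/2}]$ to a multiple of $[1,e^{-\alpha/2},1]$. Average the costs under each. ∎

### A.4 A common optimal policy

**Lemma 4.** *If the path length within an interval $I$ of episodes is less than $2$, then one deterministic policy is optimal in every episode of $I$.*

*Proof.* For each $(h,s)$,
$$\sum_a\min_{k\in I}\pi_h^{*,k}(a|s)\ \ge\ 1-\tfrac12\sum_{k:\,k-1,k\in I}\|\pi_h^{*,k}(\cdot|s)-\pi_h^{*,k-1}(\cdot|s)\|_1>0 .$$
So some action lies in all the supports. Let $\nu$ choose it. Every policy $\pi$ satisfies
$$V_1^{*,k}(s_1)-V_1^{\pi,k}(s_1)=\mathbb E_\pi\sum_h\big[V_h^{*,k}(s_h)-Q_h^{*,k}(s_h,a_h)\big],\tag{2}$$
where the summands are nonnegative. They vanish on every trajectory that is possible under $\pi^{*,k}$. For $k\in I$, this includes every trajectory that is possible under $\nu$. ∎

## B Proof of Theorem 1

The states are $x,z,u_0,u_1,u_2,w$, and $H=n+3$. After the gate, action $a$ at the fork leads to $u_a$. At each $u_a$, actions $1$ and $2$ lead to $w$. All other transitions lead to $z$.

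### B.1 Two elementary bounds

**Lemma 5.** *For either algorithm, fixed reward sequences force*

*(a) regret $\gtrsim K\min\{1,1/(\bar\alpha\tau)\}$ with $P_T=0$;*

*(b) regret $\gtrsim\min\{K,\tau P\}$ with $P_T\le P$, provided that $\tau\ge3$.*

*Proof.* We put costs only at step $1$, so the critic is exact. For $\tau\ge2$, make the last episode of each period free. Both algorithms then begin each period at $\pi^{\rm u}$.

(a) Use costs $(0,1,1)$ in the other episodes. Episode $t<\tau$ of a period has regret $2/(2+e^{\alpha(t-1)})$. This exceeds $1/3$ for at least $\min\{\tau/2,1/\bar\alpha\}$ values of $t$, and there are at least $K/(2\tau)$ full periods. If $\tau=1$, make the even episodes free instead. Every odd episode then has regret $2/3$.

(b) Let $m=\lfloor(\tau-1)/2\rfloor\ge\tau/4$. In each of the first $\min\{\lfloor P/4\rfloor,\lfloor K/\tau\rfloor\}$ periods, use $(0,1,1)$ for $m$ episodes and then $(1,0,1)$ for $m$ episodes. Each such period adds at most $4$ to the path length. Throughout the second run, action $1$ is no more likely than action $0$, so the regret per episode is at least $1/2$. ∎

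### B.2 The trap

**Lemma 6.** *Let $q=1$ for POWER and $q=3$ for POWER++. Suppose that*
$$\bar\alpha\tau\ge16n^2,\qquad \tau\le K/8,\qquad \bar\alpha^q\ge K^{-3/7}.$$
*Some adversary forces regret $\gtrsim\bar\alpha^qK$ with probability $1-O(1/K)$, although action $0$ is optimal at every state in every episode.*

*Proof.* Put $g=\phi(\frac12)\le\frac14$. Let $\varepsilon=g$ for POWER and $\varepsilon=\phi(g/2)$ for POWER++. By (1), $(\bar\alpha/24)^q\le\varepsilon\le g$. Since $b\le12K^{-13/30}$ and $13/30>3/7$, for large $K$ we have
$$2nb\le\varepsilon\qquad\text{and}\qquad b\le g/2 .$$
The *baits* are actions $1,2$ at the fork for POWER, and actions $1,2$ at $u_0,u_1,u_2$ for POWER++.

**Step 1: warm-up.** We first make the route to the baits known while leaving the baits untried. Let $t_0=\lceil n/\alpha\rceil\le2n/\bar\alpha$, so that $\tau\ge8nt_0$. Each of the first $\lceil K/(4\tau)\rceil$ periods has three parts:

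1. For $t_0$ episodes, the baits cost $1$.
2. In all later episodes but the last, the exits at step $h$ cost $(n+1-h)/n$.
3. The last episode is free.

Action $0$ is optimal everywhere, and each of these periods begins at $\pi^{\rm u}$. During part 1, the gate is closed by Lemma 2(i). For the rest of the period, the baits at any state have total probability at most $2e^{-\alpha t_0}\le2K^{-2}$. So with probability at least $1-2/K$, no bait is tried during the warm-up.

Part 1 raises $Z_h(x,0)-Z_h(x,1)$ by at most $t_0$ at each gate step. In part 2, backward induction gives $W_{h+1}(x)\le(n-h)/n$, so this difference falls by at least $1/n$ per episode. After $2nt_0$ such episodes it is at most $-t_0$. Hence, in the second half of the period, the fork is reached with probability at least $1-2nK^{-2}\ge1/2$.

For POWER++ we also need all three fork actions to be tried. In episode $t\le t_0$ of a period, the intermediate policy has scores $(0,t,t)$ at each $u_a$. Every fork score therefore lies between $0$ and
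$$\sum_{t\ge1}\frac{2}{2+e^{\alpha t}}\le\int_0^\infty\frac{2\,dt}{2+e^{\alpha t}}=\frac{\log3}{\alpha}.$$
Thus each fork action has probability at least $1/7$.

Consider action $0$ at any gate step or, for POWER++, any fork action. In each of at least $K/8$ fixed episodes, it is taken with conditional probability at least $1/14$. By Azuma's inequality and a union bound, all these actions are known with probability $1-e^{-\Omega(K)}$. Call the warm-up *successful* if they are known and no bait was tried. The warm-up lasts at most $3K/8$ episodes.

Steps 2 and 3 describe the run after a successful warm-up, up to the first return to the fork. Until that return, the counts from the fork onward are frozen.

**Step 2: POWER.** In the first episode of each later period, the fork has costs $(0,0,\frac12)$. This creates scores $[0,0,\frac12]$, and the gate stays closed by Lemma 2(i). In every other episode:

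- the fork has costs $[\frac12,1,0]$, where the leader alternates $1,2,1,\dots$;
- all actions at $u_1$ and $u_2$ cost $1$;
- the exits cost $\theta_h$.

The baits are untried, so the critic ignores the costs at $u_1$ and $u_2$. By Lemma 3, the leader does alternate, and the fork has perceived cost $\frac12+\varepsilon$. The true optimal cost from the fork is $\frac12$, attained by action $0$. So Lemma 2(ii) applies. The whole reward sequence is fixed in advance.

**Step 3: POWER++.** If the warm-up failed, make all remaining episodes free. Otherwise, let $f_a$ be the function of Lemma 1 for fork action $a$, with its count at the end of the warm-up.

The next period is free except for its last episode. That episode, and the last episode of every later period, is a *reset* with the following costs, where $y=f_0(\frac23)$:
$$
u_0:(0,1,1),\qquad u_1,u_2:(0,0,\tfrac12),\qquad
\text{fork}:\big(0,\ y-g-f_1(\tfrac16),\ y-f_2(\tfrac16)\big).
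$$
These costs lie in $[0,1]$, because $\frac23-\frac18\le y\le\frac23$ and $g\le\frac14$. Action $0$ is optimal everywhere.

The restart evaluates $\pi^{\rm u}$ on these costs. It finds perceived costs $\frac23,\frac16,\frac16$ for the states $u_0,u_1,u_2$, and hence $(y,y-g,y)$ for the fork actions. The new period thus begins with a closed gate and with
$$\text{scores }[0,0,\tfrac12]\text{ at }u_1\text{ and }u_2,\qquad\text{scores }[g,0,g]\text{ at the fork}.\tag{3}$$

In every episode other than a reset, let $i$ be the fork's leader and $j$ its trailer. Use the following costs:

- at $w$, all actions cost $1$;
- at $u_i$, all actions cost $\frac12$;
- at $u_j$, the costs are $[\frac12,1,0]$;
- at the fork, the costs are $\big[\frac12,\ \frac12+g-f_i(\frac12),\ \frac12-g-f_j(\frac12-g)\big]$;
- the exits cost $\theta_h$.

These lie in $[0,1]$ by Lemma 1. The true optimal cost is $0$ from $u_0$, and it is $\frac12$ from $u_1$, $u_2$ and the fork. Action $0$ attains it in each case.

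The cost at $w$ is hidden behind untried baits. So both evaluations assign cost $0$ to $u_0$ and $\frac12$ to $u_i$. By Lemma 3, the first assigns $\frac12+g$ to $u_j$ and the second assigns $\frac12-g$. The perceived costs at the fork are therefore
$$\text{first: }[\tfrac12,\ \tfrac12+g,\ \tfrac12+g'],\qquad\text{second: }[\tfrac12,\ \tfrac12+g,\ \tfrac12-g],$$
where
$$g'=f_j(\tfrac12+g)-f_j(\tfrac12-g)-g\ \ge\ g-b\ \ge\ g/2.$$
Adding the first vector to the scores in (3) shows that the intermediate policy has scores $[0,0,g']$. The driving perceived cost of the fork is the mean of the second vector under this policy, namely
$$\frac12+g\,\frac{1-e^{-\alpha g'}}{2+e^{-\alpha g'}}\ \ge\ \frac12+\phi(g/2)=\frac12+\varepsilon .$$
So Lemma 2(ii) applies.

Adding the second vector to the scores in (3) gives $[g,g,0]$, which is (3) with $i$ and $j$ exchanged. The scores at $u_i$ are unchanged, and those at $u_j$ keep their form by Lemma 3. Thus (3) persists.

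**Step 4: conclusion.** For both algorithms, the gate stays closed until the first return to the fork. Such a return therefore occurs with probability at most $K\cdot K^{-2}$. If there is none, at least $K/4$ episodes have regret at least $\varepsilon/3$ each. ∎

### B.3 Putting together

Let $\rho=(P/K)^{1/(2q+1)}$ and $R=K\rho^q$. We must force regret $\gtrsim\min\{R,K/n^2\}$. Use the first case that applies.

- If $\bar\alpha\tau<16n^2$, Lemma 5(a) gives regret $\gtrsim K/n^2$. In all remaining cases $\tau\ge3$.
- If $\tau>K/8$ or $\tau P\ge R$, Lemma 5(b) gives regret $\gtrsim R$.
- If $\bar\alpha\le\rho$, then $\tau<R/P=\rho^{-q-1}$ implies $1/(\bar\alpha\tau)\ge\rho^q$. Lemma 5(a) gives regret $\gtrsim R$.
- Otherwise $\bar\alpha^q>\rho^q\ge K^{-3/7}$, and Lemma 6 gives regret $\gtrsim R$. ∎

## C Proof of Theorem 2

### C.1 Optimism and bonuses

The empirical law of $N$ independent samples on $S$ points has $\ell_1$ error at least $t$ with probability at most $2^Se^{-Nt^2/2}$ [17]. Our estimate differs from the empirical law by $1/(N+1)$ in $\ell_1$. Take a union bound over $(h,s,a,N)$. With probability at least $1-\delta/2$,
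$$H\|\widehat{\mathcal P}_h^k(\cdot|s,a)-\mathcal P_h(\cdot|s,a)\|_1\le\Gamma_h^k(s,a)\qquad\text{for all }k\le K+1\text{ and all }h,s,a .$$
We work on this event. Since $0\le V_{h+1}\le H-h$, every output of $\mathrm{Eval}_k(r,\pi)$ then satisfies
$$\xi_h:=Q_h-r_h-\mathcal P_hV_{h+1}\in[0,2\Gamma_h^k].$$
For any policy $\nu$ with value $V^\nu$ under $r$, telescoping gives the value difference identity of [2, 3]:
$$V_1^{\nu}(s_1)-V_1(s_1)=\mathbb E_\nu\sum_h\big[Q_h(s_h,a_h)-V_h(s_h)-\xi_h(s_h,a_h)\big].\tag{4}$$

Let $B_k=\sum_h\Gamma_h^k(s_h^k,a_h^k)$, and let $\bar B_k=\mathbb E_{\pi^k}\sum_h\Gamma_h^k(s_h,a_h)$ be its conditional mean. The Cauchy–Schwarz inequality gives $\sum_kB_k\le2\beta H\sqrt{SAK}$. Since $0\le B_k\le\beta H$, Azuma's inequality gives, with probability at least $1-\delta/2$,
$$\sum_k(B_k+\bar B_k)\lesssim\mathcal X.\tag{5}$$

### C.2 A third-order bound for one episode

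**Lemma 7.** *Let $\alpha\le H^{-2}$, and let $\nu$ be optimal in episode $k$. Then*
$$
V_1^{*,k}(s_1)-V_1^{\pi^k,k}(s_1)\le e\Big[\frac1\alpha\,\mathbb E_\nu\sum_h\log\frac{\hat\pi_h^k(a_h|s_h)}{\pi_h^k(a_h|s_h)}+\alpha^3H^7+2B_k+2e\bar B_k\Big].
$$

*Proof.* We drop the index $k$ from policies and values.

*Passing to the intermediate policy.* The probabilities of any trajectory under $\pi$ and $\tilde\pi$ are within a factor $e^{\alpha H^2}\le e$ of each other. The summands in (2) are nonnegative, so the regret of $\pi$ is at most $e$ times that of $\tilde\pi$. Likewise, since bonuses decrease with $k$, we have $\mathbb E_{\tilde\pi}\sum_h\Gamma_h^{k+1}\le e\bar B_k$. Apply (4) to $(\tilde Q,\tilde V)$, once with $\nu$ and once with $\tilde\pi$, and subtract:
$$V_1^\nu(s_1)-V_1^{\tilde\pi}(s_1)\le\mathbb E_\nu\sum_h\big[\tilde Q_h(s_h,a_h)-\tilde V_h(s_h)\big]+2e\bar B_k .\tag{6}$$

*The extragradient step.* At a fixed $(h,s)$,
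$$\log\frac{\hat\pi(a)}{\pi(a)}=\alpha\tilde Q(a)-\log\langle\pi,e^{\alpha Q}\rangle-\log\langle\tilde\pi,e^{\alpha(\tilde Q-Q)}\rangle .$$
We have $\log\langle\pi,e^{\alpha Q}\rangle=\alpha\langle\tilde\pi,Q\rangle-D_{\rm KL}(\tilde\pi\|\pi)\le\alpha\langle\tilde\pi,Q\rangle$. Put $\Delta_h=\max_{s,a}|\tilde Q_h(s,a)-Q_h(s,a)|$. By Hoeffding's lemma, the last logarithm is at most $\alpha\langle\tilde\pi,\tilde Q-Q\rangle+\alpha^2\Delta_h^2/2$. Hence
$$\tilde Q_h(s,a)-\tilde V_h(s)\le\frac1\alpha\log\frac{\hat\pi_h(a|s)}{\pi_h(a|s)}+\frac\alpha2\Delta_h^2 .\tag{7}$$

*The two evaluations are close.* They use the same reward. At step $h$, their counts differ only at $(s_h^k,a_h^k)$. If the old count there is $N$, the new sample changes $\widehat{\mathcal P}_hV_{h+1}$ by at most $H/(N+2)$. This change and the change in the bonus are each at most $\Gamma_h^k(s_h^k,a_h^k)$.

Next, $\langle\tilde\pi-\pi,Q\rangle$ is the integral over $t\in[0,\alpha]$ of the variance of $Q$ under the law proportional to $\pi e^{tQ}$. So it lies in $[0,\alpha H^2]$. Since clipping is $1$-Lipschitz,
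$$\Delta_H=0,\qquad \Delta_h\le\Delta_{h+1}+\alpha H^2+2\Gamma_h^k(s_h^k,a_h^k).$$
Thus $\Delta_h\le\alpha H^3+2B_k$. Using also $\Delta_h\le H$, we get
$$\Delta_h^2\le\alpha H^3\Delta_h+2HB_k\le\tfrac12\Delta_h^2+\tfrac12\alpha^2H^6+2HB_k .$$
Therefore $\frac\alpha2\sum_h\Delta_h^2\le\alpha^3H^7+2B_k$. Combine this with (6) and (7). ∎

### C.3 Putting together

At most $P_T/2$ periods have internal path length at least $2$. Together they have regret at most $H\tau P_T/2$.

In any other period, apply Lemma 7 with the common optimal policy $\nu$ of Lemma 4. The law of the trajectory under $\nu$ does not depend on $k$, and $\hat\pi^k=\pi^{k+1}$ before the last episode. So the logarithms telescope. The first policy of the period gives each action probability at least $e^{-\alpha H}/A$, so their total is at most $H(\log A+1)$. Summing over periods and using (5) proves the first bound.

With the stated tuning, $P\log A=K\rho^7$ and $\rho\le1$. Each of the last three terms in the first bound is then $O(H^2K\rho^3)$. ∎

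## D Proof of Theorem 3

### D.1 Upper bound

Partition the episodes greedily into maximal intervals of internal path length less than $2$. There are at most $1+P_T/2$ of them. On each, apply Lemma 7 with the policy of Lemma 4. Since $\hat\pi^k\le\pi^{k+1}/(1-\gamma)$ and $\pi^k\ge\gamma/A$, the logarithms total at most $H(\ell+1)$ per interval. Hence
$$\text{D-Regret}(K)\lesssim\mathcal X+HP\ell/\alpha+\alpha^3H^7K .$$
The stated $\alpha$ gives (b) when $P\ell\le K$. Otherwise (b) is trivial.

For POWER-FS, apply (4) to $(Q^k,V^k)$ and use Hoeffding's lemma directly. The same summation gives $\alpha H^3K$ in place of $\alpha^3H^7K$. This recovers the $\sqrt{KP}$ rate of [5] for the present critic.

### D.2 Lower bound

The states are $x,w,z$, and $H=2n+2$. After the gate, action $0$ at the fork leads to $z$, and actions $1,2$ lead to $w$. Steps $n+1+j$ for $j\in[n]$ form a *lock*, in which action $0$ stays at $w$ and actions $1,2$ exit to $z$. The *bait* is action $0$ at the last lock step.

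**Two elementary cases.** Suppose that one action at step $1$ costs $0$ and the other two cost $1$. The regret is the total probability $p$ of those two, and its next value is at least $(1-\gamma)e^{-\alpha}p+2\gamma/3$.

If the cost-free action never changes, then $p$ stays above the fixed point of this recursion, which is at least $2\gamma/(3(\gamma+\bar\alpha))$. So $\gamma>\bar\alpha/(200n^2)$ gives regret $\gtrsim K/n^2$.

Alternatively, use up to $\lfloor P/2\rfloor$ blocks of $\lceil1/\bar\alpha\rceil$ episodes. In each block, let the initially least likely action be the cost-free one. Then $p\ge2/(3e)$ throughout and $P_T\le P$, so the regret is $\gtrsim\min\{K,P/\bar\alpha\}$. This settles the case $\bar\alpha\le\sqrt{P/K}$.

We may now assume that $\gamma\le\bar\alpha/(200n^2)$ and $\bar\alpha>\sqrt{P/K}$. Put $\varepsilon=\bar\alpha/384$. For large $C_0$ we have $2nb\le\varepsilon$. We will force regret $\gtrsim\bar\alpha K\ge\sqrt{KP}$ with $P_T\le4$.

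**Opening a step.** Suppose that a state starts with the uniform policy, and that in every episode its exits have perceived cost at least $1/(2n)$ above that of action $0$. Let $\kappa=1-e^{-\alpha/(2n)}\ge\bar\alpha/(4n)$. The exit probability $p$ stays at most $2/3$, and its next value is at most
$$\frac{(1-\kappa)p}{1-\kappa p}+\gamma\le(1-\kappa/3)p+\gamma .$$
After $t\ge K/10$ episodes, for large $K$, we therefore have
$$p\le e^{-\kappa t/3}+3\gamma/\kappa\le1/(8n).\tag{8}$$

**The construction.** There are four phases, of which the first three last $\lfloor K/4\rfloor$ episodes each. If the bait is ever tried, all remaining episodes are made free. Note that $\pi^k$ and $N^k$ are determined by the past, so the adversary can calibrate the perceived costs in $Q^k$ exactly.

*Phase 1.* The gate exits at step $h$ cost $(n+1-h)/n$. As in Lemma 6, they look worse than action $0$ by at least $1/n$. By (8) and Azuma's inequality, action $0$ becomes known at every gate step with probability $1-e^{-\Omega(K)}$.

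*Phase 2.* Action $0$ costs $1$ at every gate step. Consider $\log(\pi_h(0|x)/\pi_h(1|x))$. Each update in Phase 1 raised it by at most $\alpha$, and each update in Phase 2 lowers it by at least $\alpha$. Mixing moves it toward zero without crossing zero. So the gate is closed at the end of this phase. The policy at the fork and in the lock is still uniform.

*Phase 3.* The gate has no costs, so it stays closed. From now until the end, the exits at lock position $j$ cost $\frac12+\frac{n+1-j}{2n}$, and all actions at $w$ in step $H$ cost $\frac12$. The true optimal cost from the lock entrance is then $\frac12$. During this phase, choose the fork costs so that all three perceived costs equal $1$, which keeps the fork uniform.

By backward induction, each lock exit looks worse than action $0$ by at least $1/(2n)$, so (8) applies. The untried bait hides the final cost. Hence, from the end of this phase onward, the lock entrance has perceived cost at most $n\cdot\frac1{8n}=\frac18$.

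*Phase 4.* At the fork, write $\pi^k(\text{leader})=e^{\alpha\mu_k}\pi^k(\text{trailer})$, and put $d_k=(\mu_k+\frac14)/2$. Choose the fork costs so that the perceived costs are
$$[\tfrac12,\ \tfrac12+d_k,\ \tfrac12-d_k].$$
We claim that $0\le\mu_k\le\frac14$ and that the leader is a most likely action. This holds initially. It implies that $d_k\in[\frac18,\frac14]$, so the required immediate costs lie in $[\frac18,\frac34]$. Since $d_k\ge\mu_k$, the update makes the old trailer a most likely action, with exactly $e^{\alpha/4}$ times the weight of the old leader. Mixing preserves the order and cannot increase this ratio, which proves the claim.

From the second episode of the phase onward, the leader's probability therefore exceeds the trailer's by at least
$$(1-\gamma)(1-e^{-\alpha/4})/3\ge\bar\alpha/48 .$$
So the fork has perceived cost at least $\frac12+\varepsilon$. Its true optimal cost is $\frac12$, attained by action $0$. Let the gate exits cost zero in the first episode of the phase and $\theta_h$ afterwards. By Lemma 2, the gate stays closed and each later episode has regret at least $\varepsilon/3$.

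In every phase, reaching the bait requires passing a uniform lock or a closed gate. So the bait is ever tried with probability at most $1/K$. In Phases 2 and 3 and the first episode of Phase 4, exiting at step $1$ is optimal. In all other episodes, always playing $0$ is optimal. These two policies need differ only at step $1$, so $P_T\le4$. ∎

## E Proof of Proposition 1

Consider a period that has a common optimal policy $\nu$. Define $G_h^k=V_h^{*,k}-V_h^{\pi^k,k}$ and
$$L_h^k(s,a)=V_h^{*,k}(s)-Q_h^{\pi^k,k}(s,a)\in[0,H].$$
The nonnegativity of $L_h^k$ is what fails for the optimistic critic. It allows the small-loss analysis of exponential weights [18]. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$ and $\alpha=H^{-2}$, we get
$$\Big(1-\frac1{2H}\Big)G_h^k(s)\le L_h^k(s,a)+H^2\log\frac{\tilde\pi_h^k(a|s)}{\pi_h^k(a|s)} .$$
Along trajectories of $\nu$, identity (2) gives $L_h^k=\mathcal P_hG_{h+1}^k$. Let $R_h=\sum_k\mathbb E_\nu G_h^k(s_h)$, where the sum is over the period. Telescoping yields
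$$\Big(1-\frac1{2H}\Big)R_h\le R_{h+1}+H^2\log A,\qquad R_{H+1}=0.$$
Since $(1-\frac1{2H})^H\ge\frac12$, the regret of the period is $R_1\le2H^3\log A$.

By Lemma 4, at most $P_T/2$ periods lack a common optimal policy. Hence
$$\text{D-Regret}(K)\le2H^3\lceil K/\tau\rceil\log A+H\tau P_T/2 .$$
If $P>K$ or $KP<H^2\log A$, the claim follows from the trivial bound $T$. Otherwise, substitute the stated $\tau$. ∎
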